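# Nearest-Neighbor Ranks Attain the Separation Rates of Kernel Tests up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sample and independence tests that see i.i.d. data only through their nearest-neighbor lists, that is, the order in which each point ranks the others by distance. We construct a two-sample permutation test that has no tuning parameter and is computed by minimum cuts. It detects every pair of distributions whose squared maximum mean discrepancy is at least $C\log(n/\alpha\beta)/n$ for some positive definite kernel that is a nonincreasing, $[0,1]$-valued function of the distance. Here $n$ is the smaller sample size, $\alpha$ and $\beta$ are the error probabilities, and $C$ is an absolute constant. There is no dependence on the dimension and no condition on the distributions. For fixed $\beta\le 1/2$ and $\alpha\le 1/n$, this rate is minimax optimal even among tests that know the distances and the kernel. For the Hilbert-Schmidt independence criterion with such kernels, we obtain the same rate by exhaustive maximization, and lose a further factor $\log^3 n$ in polynomial time.

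## 1 Introduction

Nearest-neighbor and kernel methods are two standard ways to decide whether two samples share a distribution, or whether two variables are independent. The kernel tests use the maximum mean discrepancy (MMD) [5] and the Hilbert-Schmidt independence criterion (HSIC) [6]. For a bounded kernel they detect a squared discrepancy of order $1/n$ in any dimension, and this rate is optimal [12]. They do require a kernel and a bandwidth.

Pérez-Cruz [17] observed experimentally that $k$-nearest-neighbor ($k$-nn) estimates of the divergence and the mutual information can compete with these tests when $k=n/2$, although such estimates do not converge to their targets. This raises the question of whether the neighbor structure of a sample really carries the power of a kernel. If all neighbor distances are allowed, the MMD can be computed from them and there is nothing to prove. We therefore ask the question for the neighbor lists alone.

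The existing theory does not answer it. The fixed-$k$ tests of Schilling and Henze [20, 8] are consistent, but have zero Pitman efficiency [4]. The $k$-nn independence test of [3] is analyzed under smoothness conditions. Several methods use complete lists, including the independence test of [7], the triplet kernels of [13] and the ball divergence [16]. The closest result to ours is that of Banerjee and Ghosh [1], who prove that the ball divergence test detects a ball divergence of order $1/n$ in any dimension. However, the ball divergence can be as small as the fourth power of the MMD (Section 4), so their guarantee gives at best an MMD of order $n^{-1/4}$. To our knowledge, no test based on the lists was known to approach $n^{-1/2}$ without assumptions on the distributions.

We obtain two main results. First, we give a two-sample test that detects an MMD of order $\sqrt{\log n/n}$, simultaneously for all positive definite kernels that are nonincreasing, $[0,1]$-valued functions of the distance. Each point chooses its own $k$ after seeing the sample labels, subject only to the resulting neighbor relation being symmetric. These choices are rich enough to reproduce every such kernel. The main work is to show that symmetry prevents them from overfitting by more than a logarithm.

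Second, we prove the same rate for HSIC from the two marginal systems of lists, together with a polynomial-time version that loses more logarithms. We also relate the statistics to information theoretic measures. With equal sample sizes, the two-sample statistic converges almost surely to a limit between the squared MMD and the Kullback-Leibler divergence. The exhaustive independence statistic converges to a limit between HSIC and the mutual information.

Section 2 treats the two-sample problem and Section 3 treats independence. Section 4 gives lower bounds and examples, and Section 5 discusses what remains open.

## 2 Testing the Equality of Two Distributions

Let $\rho\ge0$ be a measurable symmetric function with $\rho(\mathbf z,\mathbf z)=0$, such as the metric of a separable metric space. We call $\kappa=g\circ\rho$ a *radial kernel* if $g:[0,\infty)\to[0,1]$ is nonincreasing and $\kappa$ is positive definite. The Gaussian, Laplace and Matérn kernels on $\mathbb R^d$ are examples, at every bandwidth. The MMD is defined by

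$$\mathrm{MMD}^2_\kappa(P,Q)=\iint\kappa\;d(P-Q)\,d(P-Q).$$

We observe independent i.i.d. samples of sizes $n$ from $P$ and $m$ from $Q$, with $2\le n\le m$, and pool them as $\mathbf z_1,\dots,\mathbf z_N$. The *neighbor lists* are the outcomes of all comparisons $\rho(\mathbf z_i,\mathbf z_l)\le\rho(\mathbf z_i,\mathbf z_j)$.

We identify a simple undirected graph on $\{1,\dots,N\}$ with its edge set and with its adjacency matrix. A graph $G$ is *admissible* if

$$ij\in G,\quad l\ne i,\quad \rho(\mathbf z_i,\mathbf z_l)\le\rho(\mathbf z_i,\mathbf z_j)\quad\Longrightarrow\quad il\in G. \tag{1}$$

In other words, each point $i$ is joined to exactly its $k_i$ nearest neighbors, for some $k_i\ge 0$.

For a symmetric matrix $K$, write

$$K[ab,a'b']=K_{aa'}-K_{ab'}-K_{ba'}+K_{bb'}.$$

Let $U(K)$ be the average of this quantity over $a\ne a'$ in the first sample and $b\ne b'$ in the second. For a kernel matrix, $U(K)$ is the usual unbiased estimate of the squared MMD. Our statistic is

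$$T=\max_{G\text{ admissible}}|U(G)|. \tag{2}$$

It depends only on the lists and the labels. Maximizing $U$ or $-U$ subject to (1) is a maximum-weight closure problem [18], so $T$ is obtained from two minimum cuts in networks with $O(N^2)$ nodes and arcs. The test draws $B=\lceil1/\alpha\rceil$ independent uniform permutations $\pi$ of the pooled sample, and rejects if $T$ strictly exceeds all the recomputed values $T^\pi$.

Suppose that $K_{ij}$ is any nonincreasing function of $\rho(\mathbf z_i,\mathbf z_j)$, with off-diagonal entries in $[c,c+v]$. Off the diagonal, $K_{ij}=c+\int_c^{c+v}\mathbf 1\{K_{ij}>s\}\,ds$. Every level set is admissible and $U$ vanishes on constants, so

$$|U(K)|\le vT. \tag{3}$$

Thus $T$ dominates the MMD estimate of every radial kernel. Suprema over parametric families of kernels have been controlled through the Rademacher chaos [21, 22]. Our family can have a number of free parameters proportional to $N$, so we first need a combinatorial result.

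Break the ties in each list arbitrarily. Neighborhoods in an admissible graph remain initial segments of the lists. We write $\|\cdot\|$ for the spectral norm of a matrix and $\|\cdot\|_F$ for its Frobenius norm. The symbols $C,C_0,C_1,\dots$ denote absolute constants.

For a graph $H$, let $\sigma(H)$ be the sum of its squared degrees. For an edge $e$ of $H$, let $e^\downarrow$ be the set of edges reached from $e$ by repeatedly moving to an edge of $H$ that shares a vertex and comes earlier in that vertex's list. Define $e^\uparrow$ in the same way with later edges. Both sets include $e$.

**Lemma 1.** *Every nonempty graph $H$ has an edge $e$ such that deleting either $e^\downarrow$ or $e^\uparrow$ lowers $\sigma(H)$ by at least $(\|H\|/7)^3$.*

*Proof.* For $E\subseteq H$, put $\omega(E)=\sum_l\deg_H(l)\deg_E(l)$. Deleting $E$ lowers $\sigma(H)$ by at least $\omega(E)$. Let

$$\tau=\max_{e\in H}\min\{\omega(e^\downarrow),\omega(e^\uparrow)\}.$$

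It suffices to prove that $\|H\|\le7\tau^{1/3}$. We have $H=H^-\cup H^+$, where $H^-=\{e:\omega(e^\downarrow)\le\tau\}$ and $H^+=\{e:\omega(e^\uparrow)\le\tau\}$.

Let $c_l$ be the degree of $l$ in $H^-$. For $il\in H^-$, let $r_l(i)\in\{1,\dots,c_l\}$ be the position of $i$ among the $H^-$-neighbors of $l$. Fix a vertex $i$ that is not isolated in $H^-$, and let $e$ be its last edge in $H^-$. Then $e^\downarrow$ contains every edge $il\in H^-$, and hence also the first $r_l(i)$ edges of $H^-$ at $l$. Consequently,

$$\sum_{l:\,il\in H^-}c_l\,r_l(i)\le\omega(e^\downarrow)\le\tau. \tag{4}$$

Set $R_{li}=1$ if $il\in H^-$ and $r_i(l)\le r_l(i)$, and $R_{li}=0$ otherwise. Then $H^-\le R+R^\top$ entrywise. Suppose that column $i$ of $R$ has $q_i$ ones. For the corresponding vertices $l$ we have $c_lr_l(i)\ge r_i(l)^2$, and the numbers $r_i(l)$ are distinct. So (4) gives $q_i^3/3\le\tau$.

Since $\sum_{r\le c}r^{-1/2}\le2\sqrt c$, two applications of the Cauchy-Schwarz inequality and (4) yield

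$$\|Rx\|^2\le2\sum_l\sum_iR_{li}\sqrt{c_lr_l(i)}\;x_i^2\le2\sum_i\sqrt{q_i\tau}\;x_i^2\le2\cdot3^{1/6}\tau^{2/3}\|x\|^2.$$

The spectral norm of a nonnegative matrix is monotone in its entries, so $\|H^-\|\le2\|R\|\le3.5\,\tau^{1/3}$. Reversing all lists gives the same bound for $H^+$. $\square$

**Corollary 1.** *For every $w>0$, one can assign to each admissible $G$ two graphs $G_w$ and $H_w$ with*

$$G_w\subseteq G\subseteq G_w\cup H_w,\qquad\|H_w\|\le w,$$

*so that the pair $(G_w,H_w)$ takes at most $2^{2744N/w}$ values. If $w\ge N$, then $G_w$ is empty.*

*Proof.* We identify $G$ by yes-or-no questions. Start with no confirmed edges, and let the graph $H$ of undecided pairs be complete. While $\|H\|>w$, choose an edge $e$ as in Lemma 1 by a fixed rule, and ask whether $e\in G$. If it is, then $e^\downarrow\subseteq G$, and we confirm these edges and delete them from $H$. If it is not, then $e^\uparrow$ is disjoint from $G$, and we delete it from $H$. At the end, $G_w$ is the confirmed graph and $H_w=H$.

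Consider the questions asked while $v<\|H\|\le2v$. At the first of them, $\sigma(H)=\|H\mathbf 1\|^2\le4v^2N$. Each lowers $\sigma(H)$ by at least $(v/7)^3$, so there are at most $1372N/v$ of them. Summing over $v=w,2w,4w,\dots$ bounds the depth of the decision tree by $2744N/w$. $\square$

For $w=1/2$, Corollary 1 says that there are only $2^{O(N)}$ admissible graphs. Counts of this kind were proved for stable matchings by Karlin, Oveis Gharan and Weber [10], and for tangled grids by Palmer and Pálvölgyi [15]. The idea of branching on an element with many others above and below it comes from [10]. What is new here is the control in spectral norm at every scale, for which we weight the edges by degrees.

Given disjoint pairs of vertices $(a_i,b_i)$, $i=1,\dots,n$, let $\widetilde G$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $G[a_ib_i,a_jb_j]$.

**Corollary 2.** *Let $n\ge2$, and let $\epsilon$ be uniform on $\{-1,1\}^n$. Let $W=\max_F|\epsilon^\top F\epsilon|$, where $F$ ranges either over the matrices $\widetilde G$ with $G$ admissible, or over the entrywise products $\widetilde G\odot\widetilde G'$. In the second case $G'$ is admissible for a second system of lists, with its own pairs. Then*

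$$\mathbb E\exp\big(W/(C_0n)\big)\le n. \tag{5}$$

*Proof.* An induced subgraph of an admissible graph is admissible, so we keep only the $2n$ paired vertices. Put $w_\ell=2n2^{-\ell}$, and let $L\le\log_2n+2$ be the first index with $w_L<1$. Let $F_\ell$ be the matrix obtained by replacing $G$ and $G'$ with $G_{w_\ell}$ and $G'_{w_\ell}$. Then $F_0=0$ and $F_L=F$.

Number the vertices of both systems so that the pairs coincide, and let $\Pi$ be the $n\times2n$ matrix whose rows indicate the pairs. Then $\|\Pi\|^2=2$. The entries of $\widetilde G$ lie in $[-2,2]$ for any graph $G$, so entrywise

$$|F-F_\ell|\le2\,\Pi(H_{w_\ell}+H'_{w_\ell})\Pi^\top,$$

where $H'$ is omitted in the case of one graph. The right-hand side has norm at most $8w_\ell$. Hence the entrywise absolute value of $E_\ell=F_\ell-F_{\ell-1}$ has norm at most $24w_\ell$. Its entries are at most $8$, and therefore

$$\|E_\ell\|\le24w_\ell,\qquad\|E_\ell\|_F^2\le8\cdot\mathbf 1^\top|E_\ell|\mathbf 1\le192\,nw_\ell.$$

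By Corollary 1, $E_\ell$ takes at most $\exp(C_12^\ell)$ values.

The Hanson-Wright inequality [19] states that, for a matrix $E$ with zero diagonal and $t>0$,

$$\mathbb P\big(|\epsilon^\top E\epsilon|>C_2(\|E\|_F\sqrt t+\|E\|t)\big)\le2e^{-t}.$$

Fix $u\ge0$, and apply this with $t=C_12^\ell+\ell+u$ to every value of every $E_\ell$. Outside an event of probability at most $2e^{-u}$, all of them satisfy

$$|\epsilon^\top E_\ell\epsilon|\le C_3n\big(\sqrt{2^{-\ell}t}+2^{-\ell}t\big)\le C_4n(1+2^{-\ell}u).$$

Summing over $\ell$ gives $\mathbb P(W>C_4n(L+u))\le2e^{-u}$. Thus $\mathbb E\exp(W/(2C_4n))\le3e^{L/2}$, which is at most a fixed power of $n$. Jensen's inequality gives (5) with a larger constant. $\square$

We also need a standard lower bound on kernel statistics, which rests on Hoeffding's averaging argument [9].

**Lemma 2.** *Let $U$ be an average of finitely many statistics of the form $\frac1{n(n-1)}\sum_{i\ne j}\langle V_i,V_j\rangle$. In each of them, let $V_1,\dots,V_n$ be i.i.d. vectors in a Hilbert space with $\|V_i\|^2\le2$. Suppose that all these vectors have the same mean, of norm $\theta$. Then, with probability at least $1-\beta/2$,*

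$$U\ge\Big(\theta-2\sqrt{\log(2/\beta)/n}\Big)_+^2-\frac2{n-1}. \tag{6}$$

*Proof.* Let $u$ be a unit vector in the direction of the mean, and let $\bar V=\frac1n\sum_iV_i$. Each statistic is at least $\langle u,\bar V\rangle^2-2/(n-1)$. So $U\ge A^2-2/(n-1)$, where $A$ is the average of the variables $\langle u,\bar V\rangle$. Hoeffding's lemma and convexity give $\mathbb Ee^{s(\theta-A)}\le e^{s^2/n}$. Hence $\mathbb P(A<\theta-t)\le e^{-nt^2/4}$. $\square$

**Theorem 1.** *Let $2\le n\le m$ and $\alpha,\beta\in(0,1)$. The test based on (2) has level at most $\alpha$. It rejects with probability at least $1-\beta$ whenever some radial kernel $\kappa$ satisfies*

$$\mathrm{MMD}^2_\kappa(P,Q)\ge\frac Cn\log\frac n{\alpha\beta}. \tag{7}$$

*Proof.* If $P=Q$, then $T$ and its $B$ copies are exchangeable, so the level is at most $1/(B+1)$.

Now fix the data, and let $\pi$ be a uniform permutation whose first $n$ values form the first sample. Put $a_i=\pi(i)$ and $b_i=\pi(n+i)$. Given the split into two samples, the conditional mean of $\mathbf 1^\top\widetilde G\mathbf 1/(n(n-1))$ is the permuted value of $U(G)$. Hence

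$$n(n-1)\,T^\pi\le\mathbb E\Big[\max_G|\mathbf 1^\top\widetilde G\mathbf 1|\;\Big|\;\text{split}\Big].$$

As in [11], exchange $a_i$ and $b_i$ whenever $\epsilon_i=-1$, with $\epsilon$ independent of $\pi$. This preserves the law of $\pi$ and turns $\mathbf 1^\top\widetilde G\mathbf 1$ into $\epsilon^\top\widetilde G\epsilon$. Jensen's inequality and Corollary 2 give

$$\mathbb E_\pi\exp\big((n-1)T^\pi/C_0\big)\le n. \tag{8}$$

So, with probability at least $1-\beta/2$, all $B$ copies are below $C_0\log(2Bn/\beta)/(n-1)$.

Let $K$ be the matrix of $\kappa$, and let $\varphi$ be its feature map. By (3), $T\ge U(K)$. Apply Lemma 2, averaging over all ways to pair the first sample with $n$ points of the second, with $V_i=\varphi(\mathbf z_{a_i})-\varphi(\mathbf z_{b_i})$. Here $\|V_i\|^2\le2$ and $\theta=\mathrm{MMD}_\kappa(P,Q)$. Under (7) with $C$ large enough, the right-hand side of (6) exceeds the bound on the copies. $\square$

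Like the $k=n/2$ estimate in [17], $T$ need not converge to the divergence $D(P\|Q)$. Its limit is nevertheless always a lower bound on the divergence.

**Theorem 2.** *For any $P$ and $Q$, as $n=m\to\infty$ the statistic $T$ converges almost surely to a constant $\Delta(P,Q)$. For every radial kernel $\kappa$,*

$$\mathrm{MMD}_\kappa^2(P,Q)\le\Delta(P,Q)\le D(P\|Q). \tag{9}$$

*Proof.* Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ points within each sample. For $n\ge3$, $U(G)$ is the average of its values after deleting one point from each sample, and deletion preserves admissibility. So $T_n\le\mathbb E[T_{n-1}\mid\mathcal E_n]$. A bounded reverse submartingale converges almost surely, and the limit is constant by the Hewitt-Savage law. The first inequality in (9) follows from (3) and (6).

For the second, write $P=M+P'$ and $Q=M+Q'$ with $M=P\wedge Q$. The measures $P'$ and $Q'$ both have mass $\eta$, the total variation distance. Mark each observation by the component that generated it. Let $h$ have entries $1/n$ on the first sample and $-1/n$ on the second. Split it as $h=h_0+h_1$, where $h_0$ keeps the points generated by $M$. Uniformly in $G$,

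$$U(G)=h^\top Gh+O(1/n)=h_1^\top Gh_1+(h_0+2h_1)^\top Gh_0+O(1/n).$$

Row $i$ of $G$ indicates a ball around $\mathbf z_i$, with the index $i$ removed. Given $\mathbf z_i$, these balls are nested. By the Vapnik-Chervonenkis inequality, the fraction of either sample that is generated by $M$ and falls in the ball is uniformly close to the $M$-measure of the ball, except with exponentially small probability. A union bound over the $2n$ centers gives $\max_G\|Gh_0\|_\infty\to0$ in probability. Since $\|h_0+2h_1\|_1\le4$, the second term vanishes in the limit.

Finally, $|h_1^\top Gh_1|\le s^2+s'^2$, where $s$ and $s'$ are the positive and negative masses of $h_1$. Both tend to $\eta$. Thus $\Delta(P,Q)\le2\eta^2\le D(P\|Q)$, by Pinsker's inequality. $\square$

## 3 Independence Testing

We now observe $N\ge4$ i.i.d. pairs $(\mathbf x_a,\mathbf y_a)$ and put $n=\lfloor N/2\rfloor$. Each coordinate has its own distance, and we use only the two marginal systems of lists. For radial kernels $\kappa$ and $\kappa'$, $\mathrm{HSIC}_{\kappa,\kappa'}$ is the squared MMD between the joint law and the product of its marginals, for the kernel $\kappa\otimes\kappa'$. Its unbiased estimate $U(K,K')$ is the average of

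$$\tfrac14K[ab,a'b']\,K'[ab,a'b']$$

over distinct indices $a,b,a',b'$. We define

$$S=\max_{G,G'}|U(G,G')|, \tag{10}$$

where $G$ is admissible for the $\mathbf x$-lists and $G'$ for the $\mathbf y$-lists. The test rejects if $S$ strictly exceeds its values under $B=\lceil1/\alpha\rceil$ independent uniform permutations of the $\mathbf y$-sample.

**Theorem 3.** *The test based on (10) has level at most $\alpha$. It rejects with probability at least $1-\beta$ whenever some radial kernels satisfy*

$$\mathrm{HSIC}_{\kappa,\kappa'}\ge\frac CN\log\frac N{\alpha\beta}. \tag{11}$$

*As $N\to\infty$, $S$ converges almost surely to a constant that is at least every $\mathrm{HSIC}_{\kappa,\kappa'}$ and at most the mutual information $I(\mathbf x;\mathbf y)$.*

*Proof.* The level follows from exchangeability. For a permutation $\pi$ and disjoint pairs $(a_i,b_i)$, form $\widetilde G$ from these pairs and $\widetilde G'$ from the pairs $(\pi(a_i),\pi(b_i))$. The permuted value of $U(G,G')$ is the average, over all choices of pairs, of

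$$\frac{\mathbf 1^\top(\widetilde G\odot\widetilde G')\mathbf 1}{4n(n-1)}.$$

For a fixed choice, exchange $\pi(a_i)$ and $\pi(b_i)$ whenever $\epsilon_i=-1$. This preserves the law of $\pi$ and multiplies entry $(i,j)$ by $\epsilon_i\epsilon_j$. Jensen's inequality and Corollary 2 give (8) for $S^\pi$.

The level-set argument for (3), applied to both matrices, gives $S\ge U(K,K')$. Lemma 2 applies with

$$V_i=\tfrac12\big(\varphi(\mathbf x_{a_i})-\varphi(\mathbf x_{b_i})\big)\otimes\big(\varphi'(\mathbf y_{a_i})-\varphi'(\mathbf y_{b_i})\big),$$

for which $\|V_i\|\le1$ and $\theta^2=\mathrm{HSIC}_{\kappa,\kappa'}$. The power bound follows as in Theorem 1.

The convergence of $S$, and the lower bound on its limit, follow as in Theorem 2 by deleting one observation. For the upper bound, choose $\lfloor N/3\rfloor$ disjoint triples $(a_i,b_i,c_i)$. The points $(\mathbf x_{a_i},\mathbf y_{a_i})$ and $(\mathbf x_{b_i},\mathbf y_{c_i})$ form independent samples from the joint law and from the product law. Averaging their two-sample statistic $U(G\otimes G')$ over all choices of triples gives $U(G,G')$.

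Each row of $G\otimes G'$ on these points indicates a product of two balls, with its center removed. For a fixed center, these sets have Vapnik-Chervonenkis dimension at most two. The proof of Theorem 2 therefore applies to the maximum over $G$ and $G'$ of this two-sample statistic. By bounded convergence, $\limsup\mathbb ES\le I(\mathbf x;\mathbf y)$. $\square$

The maximization in (10) is bilinear, and we do not know how to solve it efficiently. We now relax it to a linear program.

For a recombined point $(\mathbf x_a,\mathbf y_b)$, call a *rectangle* the set of recombined points that lie in a product of two balls around it, or the empty set. Let $\mathcal Z$ be the polytope of symmetric $N^2\times N^2$ matrices in which each row is a convex combination of indicators of rectangles around the corresponding point. With $e_a$ the standard basis vectors and $\nu_{ab}=\frac12(e_a-e_b)\otimes(e_a-e_b)$, put

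$$\bar S=\max_{Z\in\mathcal Z}\Big|\operatorname*{average}_{a,b,a',b'\text{ distinct}}\nu_{ab}^\top Z\,\nu_{a'b'}\Big|. \tag{12}$$

This requires two linear programs with $O(N^4)$ variables, both determined by the lists. Corollary 2 does not cover the relaxation, so we need a different argument.

**Lemma 3.** *Let $n\ge2$ and $\Lambda=1+\lfloor\log_2n\rfloor$. Attach two linear orders of $\{1,\dots,n\}$ to each row and each column of an $n\times n$ array. Call a corner of that row or column the indicator of an intersection of two initial segments, one from each order. Let*

$$W=\sup_F\Big|\sum_{i\ne j}F_{ij}\epsilon_i\epsilon_j\Big|,$$

*where every row and every column of $F$ is a convex combination of its corners. Then, for $p\ge2$,*

$$(\mathbb EW^p)^{1/p}\le2n\Lambda^3p\,(n+1)^{2/p}.$$

*Proof.* Fix a row or column, and use the usual dyadic decomposition of both its orders into intervals of lengths $1,2,\dots,2^{\Lambda-1}$. Each index lies in $\Lambda$ intervals of each order, and each initial segment is a disjoint union of at most $\Lambda$ intervals. Let $\Gamma$ have one column for each pair of intervals, indicating their intersection. Then $\Gamma\Gamma^\top$ has diagonal entries $\Lambda^2$, and every corner is $f=\Gamma x$ with $\|x\|^2\le\Lambda^2$.

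Let $A$ be the spectral projection of $\Gamma\Gamma^\top$ onto the eigenvalues above $\Lambda^2w$. Then $A\preceq\Gamma\Gamma^\top/(\Lambda^2w)$ and $\|(I-A)\Gamma\|^2\le\Lambda^2w$. Hence, for every index $j$ and every corner $f$,

$$\|Ae_j\|^2\le1/w,\qquad\|(I-A)f\|^2\le\Lambda^4w. \tag{13}$$

For $1\le\ell<\Lambda$, let $\mathcal A_\ell$ act on matrices by applying these projections with $w=2^\ell$. It acts on the rows if $\ell$ is odd and on the columns if $\ell$ is even. Put $\mathcal A_0=I$ and $\mathcal A_\Lambda=0$, which also satisfy (13) with $w=2^\ell$. Each $\mathcal A_\ell$ is an orthogonal projection for the Frobenius inner product. With $\xi=\epsilon\epsilon^\top-I$, telescoping gives

$$\langle F,\xi\rangle=\sum_{\ell=1}^\Lambda\big\langle\mathcal A_0\cdots\mathcal A_{\ell-1}(I-\mathcal A_\ell)F,\;\xi\big\rangle.$$

Take $\ell$ odd, the even case being symmetric. The matrix $(I-\mathcal A_\ell)F$ is a sum of $n$ terms, one for each row. Each term is a convex combination of at most $(n+1)^2$ fixed matrices $R$, whose only nonzero row is $(I-A)f$ for a corner $f$. Every column of $R$ has at most one nonzero entry, and $\mathcal A_{\ell-1}$ acts on columns. By (13),

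$$\|\mathcal A_0\cdots\mathcal A_{\ell-1}R\|_F^2\le\|\mathcal A_{\ell-1}R\|_F^2\le2^{-(\ell-1)}\Lambda^42^\ell=2\Lambda^4.$$

So $X=\langle\mathcal A_0\cdots\mathcal A_{\ell-1}R,\xi\rangle$ satisfies $\mathbb EX^2\le4\Lambda^4$. Bonami's inequality [14] states that a polynomial of degree two in independent signs has $L^p$ norm at most $p-1$ times its $L^2$ norm. The maximum of $|X|$ over the corners of one row therefore has $L^p$ norm at most $2\Lambda^2p(n+1)^{2/p}$. Summing over the $n$ rows or columns and the $\Lambda$ levels proves the lemma. $\square$

**Theorem 4.** *The permutation test based on (12) has level at most $\alpha$ and runs in time polynomial in $N$ and $1/\alpha$. It rejects with probability at least $1-\beta$ whenever some radial kernels satisfy*

$$\mathrm{HSIC}_{\kappa,\kappa'}\ge\frac{C\log^3N}N\log\frac N{\alpha\beta}.$$

*Proof.* The level again follows from exchangeability. Each row of a radial kernel matrix is a convex combination of indicators of balls and the zero vector. Hence $K\otimes K'\in\mathcal Z$ and $\bar S\ge U(K,K')$, to which (6) applies.

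Permuting the $\mathbf y$-sample amounts to keeping $\mathcal Z$ and replacing $\nu_{ab}$ with $\frac12(e_a-e_b)\otimes(e_{\pi(a)}-e_{\pi(b)})$. For disjoint pairs $(a_i,b_i)$, call these vectors $\nu_1,\dots,\nu_n$. Exchanging $\pi(a_i)$ and $\pi(b_i)$ changes the sign of $\nu_i$.

The matrix $(\nu_i^\top Z\nu_j)$ is a sum of sixteen $n\times n$ submatrices of $Z$, with coefficients $\pm1/4$. Since $Z$ is symmetric, each submatrix satisfies the hypothesis of Lemma 3, with orders that do not depend on $Z$. Averaging over the choices of pairs as in Theorem 3 gives

$$\big(\mathbb E_\pi(\bar S^\pi)^p\big)^{1/p}\le\frac{8\Lambda^3p\,(n+1)^{2/p}}{n-1}.$$

Take $p=\log(2B(n+1)^2/\beta)$. By Markov's inequality, all $B$ copies are at most $8e\Lambda^3p/(n-1)$ with probability at least $1-\beta/2$. Comparing this bound with (6) completes the proof. $\square$

## 4 Examples

We first check the rates against all possible tests, by a standard two-point argument. On a space with two points, take $\kappa(\mathbf z,\mathbf z')=\mathbf 1\{\mathbf z=\mathbf z'\}$. Let $Q$ be uniform and let $P$ have masses $\frac12\pm s$. Then $\mathrm{MMD}_\kappa^2=2s^2$ and $D(P\|Q)\le4s^2$. If a level-$\alpha$ test has power at least $1/2$, the data processing inequality gives $4ns^2\ge\frac12\log(1/\alpha)-\log2$. That is,

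$$\mathrm{MMD}_\kappa^2\ge\frac1{4n}\log\frac1{4\alpha}.$$

Two uniform bits that agree with probability $\frac12+s$ have $\mathrm{HSIC}=s^2$ and give the corresponding bound for independence. For fixed $\beta\le1/2$, the thresholds (7) and (11) thus have the optimal order when $\alpha$ is at most the reciprocal of the sample size. At a fixed level $\alpha<1/4$, they are within one logarithm of it.

The second example shows that the lists also retain weak signals in high dimension. Let $P=\mathcal N(0,I_d)$, $Q=\mathcal N(\mu,I_d)$, $m=n$ and $d\ge\log n$, and fix $\alpha$. For $K_{ij}=-\|\mathbf z_i-\mathbf z_j\|^2/2$, the statistic $U(K)$ has mean $\|\mu\|^2$ and variance $O(d/n^2+\|\mu\|^2/n)$. By Gaussian and chi-square tail bounds, with probability tending to one the off-diagonal entries of $K$ lie in an interval of length $O(\sqrt{d\log n}+\|\mu\|^2)$. By (3) and (8), the power of our test tends to one as $n\to\infty$ whenever

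$$\|\mu\|^2\ge C\,\frac{\sqrt d\,\log^{3/2}n}n.$$

The minimax rate with full access to the data is $\sqrt d/n$ [2].

The third example shows that the lists cannot be truncated, even at $k=n/2$. Fix $0<a<b<1$, and take $m=n$ and $d=n^3$. In $\mathbb R^{d+2}$, with basis $e_0,\dots,e_{d+1}$, draw each point as follows:

- With probability $b$, it is a central point $ue_0$, with $u$ uniform on $[0,0.1]$.
- Otherwise it is an outer point $e_J\pm\frac12e_{d+1}$, with $J$ uniform on $\{1,\dots,d\}$. The sign is $+$ under $P$ and $-$ under $Q$.

The kernel $e^{-\|\mathbf z-\mathbf z'\|^2}$ gives $\mathrm{MMD}^2\ge2(1-b)^2(1-e^{-1})e^{-2}$, so at a fixed level our test has power tending to one.

With probability tending to one, the indices $J$ are distinct and there are more than $aN+1$ central points. The squared distance from an outer point to a central point is at most $1.26$, while outer points are then at squared distance at least $2$ from each other. So the first $\lfloor aN\rfloor$ neighbors of every point are central, and neither their identities nor their distances depend on the signs. Making all signs positive produces null data. Hence every level-$\alpha$ test that uses only the labels, these neighbors and their distances has power at most $\alpha+o(1)$. The same holds for the Monte Carlo test of [17] with $k\le an$ and a fixed number of permutations. Indeed, with probability tending to one, each sample contains more than $k$ central points before and after every relabeling.

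The last example compares our guarantee with that for the ball divergence. Let $P$ and $Q$ be uniform on $\mathbb S^2\times\{0\}$ and $\mathbb S^2\times\{s\}$ in $\mathbb R^4$, with $0<s\le1/2$. From any point of either sphere, the squared distance is uniform on $[0,4]$ within that sphere, and uniform on $[s^2,4+s^2]$ to the other. Every ball centered on the spheres therefore has $P$- and $Q$-masses that differ by at most $s^2/4$. The ball divergence, which adds two averages of the squared differences, is at most $s^4/8$. The Gaussian kernel above gives

$$\mathrm{MMD}^2=\tfrac12(1-e^{-4})(1-e^{-s^2})\ge s^2/4.$$

The guarantee of [1] requires on the order of $s^{-4}$ observations or more, whereas Theorem 1 requires $O(s^{-2}\log(1/s))$.

## 5 Conclusions

Neighbor lists suffice to reach the separation rates of MMD and HSIC up to logarithms, for all radial kernels at once and without assumptions on the distributions. This gives a precise form to the observation in [17] that nonconvergent nearest-neighbor statistics can compete with kernel tests. The guarantee comes from letting $k$ vary from point to point under a symmetry constraint. In the two-sample problem, no test restricted to a fixed proper fraction of each list can have it.

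The comparison is in terms of the size of the discrepancy. We do not claim to match a kernel test at every individual alternative, since a kernel with small null variance can detect discrepancies below the worst-case threshold. We have not optimized the constants, which the permutation tests do not use. It remains open whether the factor $\log n$ is necessary for tests based on lists at a fixed level, and whether the rate (11) can be attained from the lists in polynomial time.

## References

[1] B. Banerjee and A. K. Ghosh. On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566, 2022.

[2] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5):577–606, 2002.

[3] T. B. Berrett and R. J. Samworth. Nonparametric independence testing via mutual information. *Biometrika*, 106(3):547–566, 2019.

[4] B. B. Bhattacharya. A general asymptotic framework for distribution-free graph-based two-sample tests. *J. Royal Statistical Society B*, 81(3):575–602, 2019.

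[5] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[6] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf, and A. Smola. A kernel statistical test of independence. In *Advances in Neural Information Processing Systems 20*, 2008.

[7] R. Heller, Y. Heller, and M. Gorfine. A consistent multivariate test of association based on ranks of distances. *Biometrika*, 100(2):503–510, 2013.

[8] N. Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Annals of Statistics*, 16(2):772–783, 1988.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58:13–30, 1963.

[10] A. R. Karlin, S. Oveis Gharan, and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. In *ACM Symp. Theory of Computing*, 2018.

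[11] I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 50(1):225–251, 2022.

[12] I. Kim and A. Schrab. Differentially private permutation tests: Applications to kernel methods. arXiv:2310.19043, 2023.

[13] M. Kleindessner and U. von Luxburg. Kernel functions based on triplet comparisons. In *Advances in Neural Information Processing Systems 30*, 2017.

[14] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[15] C. Palmer and D. Pálvölgyi. At most $3.55^n$ stable matchings. arXiv:2011.00915, 2020.

[16] W. Pan, Y. Tian, X. Wang, and H. Zhang. Ball divergence: Nonparametric two sample test. *Annals of Statistics*, 46(3):1109–1137, 2018.

[17] F. Pérez-Cruz. Estimation of information theoretic measures for continuous random variables. In *Advances in Neural Information Processing Systems 21*, 2008.

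[18] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

[19] M. Rudelson and R. Vershynin. Hanson-Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

[20] M. F. Schilling. Multivariate two-sample tests based on nearest neighbors. *J. American Statistical Association*, 81:799–806, 1986.

[21] B. K. Sriperumbudur, K. Fukumizu, A. Gretton, G. R. G. Lanckriet, and B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. In *Advances in Neural Information Processing Systems 22*, 2009.

[22] Y. Ying and C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, 22(11):2858–2886, 2010.
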